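# Stochastic Modified Equations and Optimal Adaptive Tuning of Stochastic Gradient Algorithms

Claude

*Autonomous unpublished manuscript*

## Abstract

We prove that stochastic modified equations (SME) remain valid when the hyper-parameters of a stochastic gradient algorithm are chosen by an arbitrary adaptive rule. On a fixed time interval, every policy for the learning rate, momentum and batch size is reproduced by a control of the SME, and every control by a policy, with expected error $O(\eta\log^2(1/\eta))$, where $\eta$ is the base step size. The rule needs no regularity, the objective may be non-convex, and the noise covariance may be singular. Hence optimal tuning of the algorithm and optimal control of the SME have the same value up to this error. At the noise floor, the two optimal losses agree to relative error $O(\eta^{1/2}\log^2(1/\eta))$. Both powers of $\eta$ are optimal. The proof turns a heavy-tailed mollifier into an exact non-anticipating coupling of two martingales.

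## 1 Introduction

Training a model usually means minimizing an expected loss $f(x)=\mathbb E f_\gamma(x)$ over $x\in\mathbb R^d$, using only gradients of the sampled losses $f_\gamma$. The hyper-parameters of a stochastic gradient algorithm (SGA) are seldom held fixed during this process. For example, stochastic gradient descent (SGD) is run in the form

$$x_{k+1}=x_k-\eta u_k\nabla f_{\gamma_k}(x_k),\tag{1.1}$$

where the multiplier $u_k\in[0,1]$ may depend on everything observed before step $k$. The momentum and the batch size can be adjusted in the same way. A basic question is how well the best such rule can perform.

Li, Tai and E (2017, 2018) approximate SGAs by small-noise diffusions, called stochastic modified equations (SME). One of their aims is to choose hyper-parameters by solving a control problem for the SME. Li et al. (2018, Sec. 5.2) reach this problem when they weigh descent against fluctuations in a momentum schedule, and they defer its rigorous treatment. Their approximation theorems need regular coefficients. Optimal feedback rules, however, often switch discontinuously, and their value functions need not be differentiable.

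This paper shows that the control problem for the SME does describe the tuning problem for the algorithm. For $T/\eta$ iterations we prove the following (Thm. 8).

1. Every adaptively tuned run can be coupled with a controlled SME that uses the same hyper-parameter values, so that the expected distance at each step is $O(\eta\log^2(1/\eta))$.
2. Conversely, every control of the SME can be carried out by the algorithm, without knowledge of future samples, to the same accuracy.
3. The optimal values of any Lipschitz cost agree to that accuracy. If the optimal excess loss is of order $\eta$, the two optimal losses agree up to $O(\eta^{3/2}\log^2(1/\eta))$.

Thus, beyond these errors, no tuning rule can profit from any feature of the gradient noise other than its covariance. The noise term of the SME is essential here: the controlled gradient flow can be wrong by order $\eta^{1/2}$, even for a smooth cost.

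Sec. 2 reviews related work and Sec. 3 sets up the controlled equations. Sec. 4 proves the approximation theorems. Sec. 5 applies them to SGD and its momentum variants and shows that the orders are optimal. Technical estimates are collected in the appendix.

### 1.1 Notation

We write $|\cdot|$ for the Euclidean or Frobenius norm and $\|\cdot\|_p$ for the $L^p$ norm of a random variable. Symmetric matrices are ordered as quadratic forms. The Fourier transform of a measure or density is $\hat\nu(\omega)=\int e^{\mathrm i\omega\cdot z}\nu(dz)$.

All random elements take values in standard Borel spaces, so regular conditional laws are available. An *extension* of a probability space adds random variables and preserves the joint law of the existing ones. Constants $C,c>0$ may change from line to line. They never depend on $\eta$ or on the tuning rule.

## 2 Related work

Weak approximation theorems of orders one and two for SGD and its momentum variants are given by Li et al. (2017, 2018). Under convexity assumptions there are estimates that hold uniformly in time (Feng et al., 2019; Bréhier et al., 2024). Particular adaptive methods have been treated by adding their accumulators to the state (Malladi et al., 2022; Callisti et al., 2025). The closest result on tuning is that of Perko (2023), who transfers control problems between SGD and its SME over families of regular deterministic schedules. These results do not cover arbitrary feedback.

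In stochastic control, convergence of Markov chain approximations is classical (Kushner and Dupuis, 2001). For degenerate diffusions with noise of order one, Krylov (1999) proved the rate $1/6$ in the time step. Jakobsen et al. (2019) improved it to $1/4$, for Gaussian increments or under an additional condition on third moments. For controlled scalar martingales with $N$ steps, Krylov (2018) obtained the rate $N^{-1/6}$, and $N^{-1/4}$ when third moments vanish. In our scaling these correspond to $\eta^{2/3}$ and $\eta^{3/4}$. Song (2026) obtained $(1+\log N)/\sqrt N$ in a scalar, uniformly elliptic setting. Our problem is multidimensional and degenerate, and its coefficients depend on the state. Moreover, its controlled drift is as large as the noise in each step.

The strong approximation of Komlós et al. (1975) has logarithmic error, but it looks into the future and so does not transfer policies. Causal couplings, which do respect the flow of information, are studied by Bartl et al. (2025).

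Our proofs borrow several known ideas. Lem. 4 is a version of the intertwining construction of Rogers and Pitman (1981) and Diaconis and Fill (1990). The correction in Thm. 5 is modeled on Lindeberg's replacement method, and Def. 2 resembles Sakhanenko's condition for strong approximation. Prop. 7 uses rounding in the style of Bárány and Grinberg (1981), and it absorbs a covariance mismatch in a Gaussian, as in martingale embedding arguments (Eldan et al., 2020). The main new ingredient is the construction in Thm. 5, where a heavy-tailed mollifier dominates all the Lindeberg errors pointwise.

## 3 Controlled stochastic modified equations

### 3.1 Heuristic motivations

Let $\Sigma_f(x)$ be the covariance of $\nabla f_\gamma(x)$. Matching the mean and covariance of one step of (1.1) suggests the equation

$$dX_t=-u_t\nabla f(X_t)\,dt+\sqrt\eta\,u_t\Sigma_f(X_t)^{1/2}dW_t .$$

A given rule need not behave alike in the two systems. In dimension one, take $u_k=1$ if the last sampled gradient was positive and $u_k=0$ otherwise. The average speed then depends on $\mathbb P(f_\gamma'>0)$, which the mean and variance do not determine. We therefore ask whether each system can reproduce what the other does, possibly by a different rule.

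The usual approach mollifies a Lipschitz value function at a scale $\epsilon$, at cost $\epsilon$. Taylor expansion then produces a total error $\eta/\epsilon$ from the drift and $\eta^2/\epsilon^2$ from third moments. This gives only $\eta^{1/2}$, or $\eta^{2/3}$ if the drift error is removed.

We instead use the mollifier as the conditional law of the difference between the two processes. Measure lengths in units of one step, and let $N=T/\eta$. A third-moment error made $r^2$ steps ago has spread to width $r$ and has total variation of order $r^{-3}$. About $r^2$ errors have this age, so their combined mass is of order $1/r$. A mollifier with a large multiple of this mass at each dyadic scale $r\le\sqrt N$ remains positive after all the errors are added to it. Its first moment is nevertheless only logarithmic in $N$.

### 3.2 The mathematical framework

Fix $T>0$ and $x_0\in\mathbb R^d$. Let $\eta\le(1\wedge T)/3$ be such that $N=T/\eta$ is an integer. The hyper-parameters take values in a Polish space $A$. We consider the iteration

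$$x_{k+1}=x_k+\eta h^\eta(x_k,a_k,\gamma_k),\qquad 0\le k<N,\tag{3.1}$$

with a Borel update $h^\eta$.

**Assumption 3.1** *There are a Borel function $h$ and a constant $K\ge1$ such that, for all $x,y,a$:*

*(i) $\|h(x,a,\gamma)\|_8\le K(1+|x|)$ and $\|h(x,a,\gamma)-h(y,a,\gamma)\|_2\le K|x-y|$;*

*(ii) $\|h^\eta(x,a,\gamma)-h(x,a,\gamma)\|_2\le K\eta(1+|x|)$;*

*(iii) the mean $b(x,a)$ and covariance $\Sigma(x,a)$ of $h(x,a,\gamma)$ are continuous in $a$.*

With $\sigma=\Sigma^{1/2}$, the *controlled SME* is

$$dX_t=b(X_t,\alpha_t)\,dt+\sqrt\eta\,\sigma(X_t,\alpha_t)\,dW_t,\qquad X_0=x_0.\tag{3.2}$$

The inequality of Araki and Yamagami (1981) states that $\|(U^*U)^{1/2}-(V^*V)^{1/2}\|_{HS}\le\sqrt2\|U-V\|_{HS}$ for Hilbert–Schmidt operators. Applied to the maps $e\mapsto e\cdot(h-b)$ from $\mathbb R^d$ to $L^2$, it shows that $\sigma$ is Lipschitz in $x$, uniformly in $a$. Hence (3.2) is well posed.

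**Definition 1** *A* policy *consists of a filtered probability space and sequences $(a_k),(\gamma_k)$ such that $a_k\in A$ is $\mathcal F_k$-measurable, and $\gamma_k$ is $\mathcal F_{k+1}$-measurable, independent of $\mathcal F_k$ and distributed as $\gamma$. A* control *consists of a filtered probability space, a Wiener process $W$ for that filtration, and a progressively measurable $A$-valued process $\alpha$. The optimal values of a cost $g$ are*

$$\mathcal V(g)=\inf_{\text{policies}}\mathbb E g(x_N),\qquad \widetilde{\mathcal V}(g)=\inf_{\text{controls}}\mathbb E g(X_T).$$

A policy may use the whole past and private randomness. Running costs can be included as additional coordinates of the state.

**Definition 2** *Let $K\ge1$. A centered law $\nu$ on $\mathbb R^m$ is* $K$-regular *if the smallest eigenvalue $q$ of its covariance satisfies*

$$q\le K,\qquad \int|z|^2e^{|z|/K}\,\nu(dz)\le Kq .$$

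Regularity is preserved when the random vector is multiplied by any scalar in $[-1,1]$, including zero. Lattice laws are allowed. The centered Gaussian law with the covariance of a $K$-regular law is regular, with a constant depending only on $K$ and $m$.

Fix $R\ge(|x_0|+KT+1)e^{KT}$.

**Assumption 3.2** *There are a Borel partition $A=A_1\cup\dots\cup A_J$, a constant $K'$, and $\mathbb R^{d\times m}$-valued functions $S_1,\dots,S_J$ on $\{|x|\le R\}$, each bounded by $K'$ and $K'$-Lipschitz, such that*

$$h(x,a,\gamma)-b(x,a)\overset{\text{law}}=S_j(x)\zeta,\qquad \zeta\sim\nu_{x,a},$$

*for $|x|\le R$ and $a\in A_j$. Here $(\nu_{x,a})$ is a Borel family of $K'$-regular laws.*

The matrices $S_j(x)$ may be singular and may change rank. In Sec. 5.1 we verify the assumption with $J=1$ for the learning rate, momentum and batch size. Unless stated otherwise, constants in Sec. 4 depend only on $K,K',R,T,d,m$. The errors will be measured by

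$$\delta_1=J\eta\log^2(1/\eta),\qquad \delta_2=J\eta^{3/4}\log^{1/4}(1/\eta).$$

Note that $\eta\le\delta_1\le C\delta_2$.

## 4 The approximation theorems

The argument has three parts.

1. We couple two martingales with the same conditional covariances, without anticipation.
2. We use this coupling to exchange the noise of the algorithm for Gaussian noise, and back.
3. We pass between discrete and continuous time for Gaussian noise.

### 4.1 Relating one-step identities to $N$-step couplings

Let $(\mathcal F_k)_{k\le N}$ be a filtration, and let $\nu_k'$ be $\mathcal F_k$-measurable random probability measures on $\mathbb R^m$.

**Definition 3** *An adapted sequence $(\pi_k)$ of strictly positive, bounded, continuous probability densities is* intertwined *with $(\nu_k')$ if, almost surely,*

$$\mathbb E[\pi_{k+1}(y)\mid\mathcal F_k]=(\pi_k*\nu_k')(y)\quad\text{for all }y.\tag{4.1}$$

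**Lemma 4** *If $(\pi_k)$ is intertwined with $(\nu'_k)$, then an extension carries random vectors $Y_0,\dots,Y_N$ such that:*

*(i) given $\mathcal F_k$, the vector $Y_k$ has density $\pi_k$;*

*(ii) given $\mathcal G_k=\mathcal F_k\vee\sigma(Y_0,\dots,Y_k)$, the increment $Y_{k+1}-Y_k$ has law $\nu_k'$.*

**Proof** Define an extension $\mathbb P^0$ as follows. Given the original $\sigma$-field $\mathcal F$, let $Y_0$ and the increments of $Y$ be independent, with laws $\pi_0,\nu_0',\dots,\nu_{N-1}'$. Put

$$\Lambda_k=\frac{\pi_{k+1}(Y_{k+1})}{(\pi_k*\nu_k')(Y_{k+1})}.$$

Under $\mathbb P^0$, the vector $(Y_0,\dots,Y_{k+1})$ is conditionally independent of $\mathcal F$ given $\mathcal F_k$. So (4.1) gives $\mathbb E^0[\Lambda_k\mid\mathcal G_k,Y_{k+1}]=1$.

We use the probability measure with density $\Lambda_0\cdots\Lambda_{N-1}$ with respect to $\mathbb P^0$. Its density on $\mathcal G_k\vee\sigma(Y_{k+1})$ is $\Lambda_0\cdots\Lambda_{k-1}$. This is $\mathcal G_k$-measurable, which proves (ii). Integrating out $Y_0,\dots,Y_{k-1}$ in that order gives

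$$\mathbb E^0[\Lambda_0\cdots\Lambda_{k-1}\varphi(Y_k)\mid\mathcal F]=\int\varphi\,\pi_k$$

for bounded $\varphi$. The case $k=N$, $\varphi=1$ shows that the measure on $\mathcal F$ is unchanged. The general case gives (i). ∎

This construction can be run in real time. After observing $Y_{k+1}$, one draws the next step of the original process from its conditional law, reweighted by $\Lambda_k$.

The next theorem supplies intertwined densities that stay close to a given martingale. The covariances may depend on the past in an arbitrary way.

**Theorem 5** *Let $N\ge3$ and let $(M_k)$ be adapted in $\mathbb R^m$, with $M_0=0$. Let $\nu_k$ be the law of $\zeta_k=M_{k+1}-M_k$ given $\mathcal F_k$. Suppose that $\nu_k$ and $\nu_k'$ are $K$-regular and have the same covariance $Q_k$. Then there is a sequence $(\pi_k)$ intertwined with $(\nu_k')$ such that $\pi_{k+1}=\pi_k$ on $\{Q_k=0\}$ and, for all $k\le N$,*

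$$\Big\|\int|y-M_k|\,\pi_k(y)\,dy\Big\|_4\le C\log^2N,\qquad \Big\|\int|y-M_k|^2\pi_k(y)\,dy\Big\|_4\le C\sqrt{N\log N}.\tag{4.2}$$

*The constant depends only on $K$ and $m$.*

**Proof** Put $\theta=1/\log N$ and $\epsilon=\beta/\theta$. The large constant $\beta$ is fixed in Step 3, and until then constants do not depend on it. Let $q_k$ be the smallest eigenvalue of $Q_k$.

*Step 1: the mollifier.* For $r>0$, let $P_r$ be the probability density proportional to $(1+|y|/r)^{-m-3}$. Put $\epsilon_i=2^i\epsilon$, and let $i_*$ be the least index with $\epsilon_{i_*}^2\ge\epsilon^2+\theta KN$. Define the probability density

$$w=c_*\sum_{i=0}^{i_*}2^{-i}P_{\epsilon_i},\qquad c_*\in[\tfrac12,1].$$

Fix a Schwartz probability density $\phi$ whose Fourier transform is supported in the unit ball. The normalized squared modulus of a band-limited Schwartz function provides one. Let $\phi_\epsilon=\epsilon^{-m}\phi(\cdot/\epsilon)$ and $\rho=\phi_\epsilon*w$.

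By Lem. 13, $P_{\epsilon_i}*P_{\epsilon_{i'}}\le CP_{\epsilon_i}$ for $i'\le i$, and $\phi_\epsilon*P_{\epsilon_i}\ge cP_{\epsilon_i}$. Summing these inequalities gives

$$w*w\le Cw,\qquad w\le C\rho.\tag{4.3}$$

*Step 2: the correction.* Let $\ell=K\log(2K)$ and

$$\bar\zeta_k=\zeta_k1_{\{|\zeta_k|\le\ell\}},\qquad \chi_k=\bar\zeta_k-\mathbb E[\bar\zeta_k\mid\mathcal F_k],\qquad D_k=\sum_{l<k}\chi_l .$$

Let $\lambda_k$ be the law of $\zeta_k-\theta\chi_k$ given $\mathcal F_k$. By Lem. 14, $\hat\lambda_k$ has no zero in the ball $|\omega|\le1/\epsilon$, which contains the support of $\hat\rho$. Define adapted real functions $e_k$, with Fourier support in this ball, by $e_0=0$ and

$$\hat e_{k+1}=e^{-\mathrm i\theta\omega\cdot\chi_k}\,\frac{\hat e_k\hat\nu_k'+\hat\rho\,(\hat\nu_k'-\hat\nu_k)}{\hat\lambda_k}.\tag{4.4}$$

Then

$$\mathbb E\big[e^{\mathrm i\omega\cdot\zeta_k}(\hat\rho+\hat e_{k+1})\mid\mathcal F_k\big]=\hat\rho\hat\nu_k+\hat e_k\hat\nu_k'+\hat\rho(\hat\nu_k'-\hat\nu_k)=(\hat\rho+\hat e_k)\hat\nu_k'.$$

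By Fourier inversion, the functions $(\rho+e_k)(\cdot-M_k)$ satisfy (4.1). Also $\hat e_k(0)=0$. The remaining issue is positivity.

*Step 3: the correction is dominated by the mollifier.* Solving (4.4) gives

$$e_k(y)=\sum_{l<k}(w*F_{lk})\big(y+\theta(D_k-D_l)\big),$$

where

$$\hat F_{lk}(\omega)=\hat\phi(\epsilon\omega)\,\frac{\hat\nu_l'-\hat\nu_l}{\hat\lambda_l}\prod_{l<n<k}\frac{\hat\nu_n'}{\hat\lambda_n}.\tag{4.5}$$

Put $s_{lk}=\sum_{l\le n<k}q_n$ and $r_{lk}=(\epsilon^2+\theta s_{lk})^{1/2}$, so that $\epsilon\le r_{lk}\le\epsilon_{i_*}$. Lem. 14 gives

$$|F_{lk}|\le Cq_l\,r_{lk}^{-3}P_{r_{lk}}.\tag{4.6}$$

Let $\tau$ be the first $k$ such that $\theta|D_k-D_l|>\sqrt m\,(K+22)\,r_{lk}$ for some $l<k$, with $\tau=\infty$ if there is none. By Lem. 15, $\mathbb P(\tau\le N)\le CN^{-8}$.

Since $|\chi_k|\le2\ell$ and $r_{lk}$ is nondecreasing in $k$, we have $\theta|D_k-D_l|\le Cr_{lk}$ for all $l<k\le\tau$, including $k=\tau$. By Lem. 13, the shifts therefore cost only a constant factor:

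$$|e_k|\le C\sum_{l<k}q_l\,r_{lk}^{-3}\;w*P_{r_{lk}},\qquad k\le\tau.$$

Group the indices $l$ by the least $i$ with $r_{lk}\le\epsilon_i$. In group $i$ we have $r_{lk}\ge\epsilon_i/2$. The indices with $r_{lk}\le\epsilon_i$ form an interval ending at $k-1$, so their weights $q_l$ sum to at most $\epsilon_i^2/\theta$. With (4.3), this yields

$$|e_k|\le C\sum_{i=0}^{i_*}\frac{w*P_{\epsilon_i}}{\theta\epsilon_i}\le\frac{C}{\theta\epsilon}\,w*w\le\frac C\beta\,\rho .$$

Fix $\beta$ so large that $|e_k|\le\rho/2$ for $k\le\tau$.

*Step 4: the densities and their moments.* Define

$$\pi_k=(\rho+e_k)(\cdot-M_k)\quad(k\le\tau),\qquad \pi_{k+1}=\pi_k*\nu_k'\quad(k\ge\tau).$$

These are positive, bounded, continuous probability densities. They satisfy (4.1) because $\{k<\tau\}\in\mathcal F_k$. If $Q_k=0$, then $\nu_k=\nu_k'=\lambda_k=\delta_0$, and so $\pi_{k+1}=\pi_k$.

For $k\le\tau$ we have $\pi_k\le\frac32\rho(\cdot-M_k)$, and

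$$\int|y|\rho\le C\epsilon(i_*+1)\le C\log^2N,\qquad \int|y|^2\rho\le C\epsilon\,\epsilon_{i_*}\le C\sqrt{N\log N}.$$

For $k>\tau$, both integrals in (4.2) are at most $C(N+\max_l|M_l|^2)$. By Burkholder's inequality, this has $L^8$ norm at most $CN$. Its contribution to the $L^4$ norm is thus at most $CN\,\mathbb P(\tau\le N)^{1/8}\le C$. ∎

### 4.2 Exchanging the gradient noise

Call an update *bounded* if it satisfies Assumption 3.1 with $h^\eta=h$, if $\|h(x,a,\gamma)\|_8\le C$, and if Assumption 3.2 holds on all of $\mathbb R^d$. Lem. 16 will reduce the general case to this one.

**Proposition 6** *Let $h$ and $h'$ be bounded updates, possibly with different sample spaces. Suppose that they have the same $b$, $A_j$ and $S_j$, and that their laws $\nu_{x,a}$ and $\nu'_{x,a}$ have the same covariance.*

*(i) For every policy for $h$, an extension carries a policy for $h'$ with the same actions $a_k$, such that $\max_k\|x_k-x_k'\|_p\le C\delta_p$ for $p=1,2$.*

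*(ii) For every $1$-Lipschitz $g\ge0$, the optimal values satisfy*

$$\mathcal V'(g^2)\le\mathcal V(g^2)+C\big(\delta_1\mathcal V(g^2)^{1/2}+\delta_2^2\big).$$

**Proof** (i) Let $j_k$ be the index with $a_k\in A_{j_k}$. Using independent auxiliary randomness, draw $\zeta_k$ from $\nu_{x_k,a_k}$ conditioned on

$$S_{j_k}(x_k)\zeta_k=h(x_k,a_k,\gamma_k)-b(x_k,a_k),$$

and include it in $\mathcal F_{k+1}$. Then $\zeta_k$ has law $\nu_{x_k,a_k}$ given $\mathcal F_k$.

For each $j$, apply Thm. 5 to $M^j_k=\sum_{l<k}\zeta_l1_{\{j_l=j\}}$. The target law is $\nu'_{x_k,a_k}$ when $j_k=j$, and the point mass at zero otherwise. This gives densities $\pi_k^j$. At step $k$ only the factor $j_k$ changes, and $j_k$ is $\mathcal F_k$-measurable. Hence the product densities on $\mathbb R^{mJ}$ are intertwined with the product target laws. Lem. 4 provides $Y_k=(Y^1_k,\dots,Y^J_k)$ and a filtration $(\mathcal G_k)$.

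Next draw $\gamma_k'$ from the sample law of $h'$, conditioned on

$$h'(x_k,a_k,\gamma_k')=b(x_k,a_k)+S_{j_k}(x_k)\big(Y_{k+1}^{j_k}-Y_k^{j_k}\big),$$

and include it in $\mathcal G_{k+1}$. By Lem. 4(ii), $\gamma_k'$ has the correct law and is independent of $\mathcal G_k$. So $(a_k,\gamma_k')$ is a policy for $h'$. Let $x'_k$ be its iterates.

Put $y_k^j=Y_k^j-M_k^j$ and $\Delta_k=\eta\sum_j|y_k^j|$. Put $\kappa_0=1$ and $\kappa_k=1+|x_k-x_{k-1}|/\eta$, which is $\mathcal F_k$-measurable. By (4.2) and Hölder's inequality, for $p=1,2$,

$$\|\kappa_k\|_4\le C,\qquad \big\|\mathbb E[\Delta_k^p\mid\mathcal F_k]\big\|_4\le C\delta_p^p,\qquad \|\kappa_k\Delta_k\|_p\le C\delta_p.\tag{4.7}$$

Define

$$z_k=x_k+\eta\sum_jS_j(x_k)y_k^j,\qquad z_k^-=x_k+\eta\sum_jS_j(x_{k-1})y_k^j\quad(k\ge1).$$

Both points lie within $C\Delta_k$ of $x_k$. By construction,

$$z_{k+1}^-=z_k+\eta h'(x_k,a_k,\gamma_k'),\qquad |z_k-z_k^-|\le C\eta\kappa_k\Delta_k.\tag{4.8}$$

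Since $\gamma_k'$ is independent of $\mathcal G_k$, the Lipschitz condition on $h'$ gives

$$\begin{aligned}\|x_{k+1}'-z_{k+1}\|_p&\le\|x_k'-z_k\|_p+C\eta\|x_k'-x_k\|_p+C\eta\delta_p\\&\le(1+C\eta)\|x_k'-z_k\|_p+C\eta\delta_p .\end{aligned}$$

As $\|x_0'-z_0\|_p\le C\delta_p$, Gronwall's lemma proves (i).

(ii) Define $\psi_N=g$ and

$$\psi_k(x)=\inf_{a\in A}\big\|\psi_{k+1}\big(x+\eta h'(x,a,\gamma')\big)\big\|_2 .$$

By Minkowski's inequality, the functions under the infimum are Lipschitz in $x$ with constant $(1+C\eta)^{N-k}\le C$, and so is $\psi_k$. Along any policy for $h'$, the sequence $\psi_k(x_k')^2$ is a submartingale. Nearly minimizing actions can be chosen constant on small cubes, so $\mathcal V'(g^2)=\psi_0(x_0)^2$.

Fix a policy for $h$, let $\mathcal E=\mathbb Eg(x_N)^2$, and use the construction in (i). Then

$$\|\psi_k(x_k)\|_2\le\|\psi_k(x_k')\|_2+C\delta_2\le\|g(x_N')\|_2+C\delta_2\le\mathcal E^{1/2}+C\delta_2 .$$

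Conditioning on $\mathcal F_k$ and using (4.7), we obtain

$$\mathcal R_k:=\mathbb E\big[\kappa_k\Delta_k\big(\psi_k(x_k)+\Delta_k\big)\big]\le C\big(\delta_1\mathcal E^{1/2}+\delta_2^2\big).\tag{4.9}$$

The definition of $\psi_k$ and (4.8) imply

$$\psi_k(z_k)\le\mathbb E\big[\psi_{k+1}(z_{k+1}^-)^2\mid\mathcal G_k\big]^{1/2}+C\eta\Delta_k,$$

$$\psi_{k+1}(z_{k+1}^-)\le\psi_{k+1}(z_{k+1})+C\eta\kappa_{k+1}\Delta_{k+1}.$$

For nonnegative numbers, $s\le t+c$ implies $s^2\le t^2+2cs$. Applying this to both inequalities gives

$$\mathbb E\psi_k(z_k)^2\le\mathbb E\psi_{k+1}(z_{k+1})^2+C\eta(\mathcal R_k+\mathcal R_{k+1}).$$

At the endpoints $k=0,N$, we use $|\mathbb E\psi_k(z_k)^2-\mathbb E\psi_k(x_k)^2|\le C\mathcal R_k$. Summing over $k$ gives $\psi_0(x_0)^2\le\mathcal E+C\max_k\mathcal R_k$. Now apply (4.9) and take the infimum over policies. ∎

### 4.3 Passing between discrete and continuous time

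Let $h$ be a bounded update, and consider the Gaussian iteration

$$\bar x_{k+1}=\bar x_k+\eta b(\bar x_k,a_k)+\eta\sigma(\bar x_k,a_k)Z_k,\qquad Z_k\sim\mathcal N(0,I).\tag{4.10}$$

A control of the SME may change many times within one step, and the set of pairs $(b,\Sigma)$ need not be convex. Sampling the control at random would add fluctuations as large as the gradient noise. We use a deterministic rounding instead.

**Proposition 7** *(i) For every policy for (4.10), an extension carries a control with $\alpha_t=a_{\lfloor t/\eta\rfloor}$ for $t<T$ and $\max_k\|\bar x_k-X_{k\eta}\|_2\le C\eta$.*

*(ii) For every control, an extension carries a policy for (4.10) with the same bound.*

**Proof** Because the coefficients are bounded, the oscillation $o_k$ of $X$ on $[k\eta,(k+1)\eta]$ satisfies $\|o_k\|_2\le C\eta$.

(i) Use independent Brownian bridges to construct $W$ with $W_{(k+1)\eta}-W_{k\eta}=\sqrt\eta Z_k$. This is a Wiener process for the filtration $\mathcal F_{\lfloor t/\eta\rfloor}\vee\sigma(W_s:s\le t)$. Subtracting (4.10) from (3.2) gives

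$$\|\bar x_k-X_{k\eta}\|_2^2\le C\eta\sum_{l<k}\big(\|\bar x_l-X_{l\eta}\|_2^2+\|o_l\|_2^2\big),$$

and Gronwall's lemma applies.

(ii) Along any sequence of partitions with vanishing mesh, a control is a limit in $dt\otimes d\mathbb P$-measure of adapted step controls (Krylov, 1980, Lem. 3.2.6). By Assumption 3.1(iii), dominated convergence and Gronwall's lemma, the corresponding Euler–Maruyama processes converge to $X$ in $L^2$, uniformly in time. At an $L^2$ cost of $\eta$, we may therefore assume that

$$dX_t=b(X_{[t]},\alpha_{[t]})\,dt+\sqrt\eta\,\sigma(X_{[t]},\alpha_{[t]})\,dW_t,$$

where $[t]$ rounds $t$ down to a uniform grid that refines $\eta\mathbb Z$.

*Rounding.* Put $\Phi(t)=(b,\Sigma)(X_t,\alpha_t)$ and $n_0=d+d^2+2$. We maintain an $\mathcal F_{k\eta}$-measurable positive measure $\varpi_k$ of mass $n_0$ on the grid points in $[0,k\eta]$. Initially all its mass is at time $0$.

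By Carathéodory's theorem, we can replace $\varpi_k$ by a positive measure with at most $n_0$ atoms that gives the same integrals to $1$, $\Phi(t)$ and $|X_t-X_{k\eta}|$. There are finitely many possible supports, so this can be done measurably. Some atom $t_k$ has mass at least one. Set $a_k=\alpha_{t_k}$ and remove unit mass from $t_k$. Then add the uniform probability measure on the grid points in $[k\eta,(k+1)\eta)$ to obtain $\varpi_{k+1}$.

The integrals of $\Phi$ telescope, so that

$$\Big|\sum_{l<k}\Phi(t_l)-\frac1\eta\int_0^{k\eta}\Phi([t])\,dt\Big|=\Big|\int\Phi\,d\varpi_0-\int\Phi\,d\varpi_k\Big|\le C.\tag{4.11}$$

The quantity $U_k=\int|X_t-X_{k\eta}|\,\varpi_k(dt)$ satisfies $U_0=0$ and $0\le U_{k+1}\le U_k-|X_{t_k}-X_{k\eta}|+n_0o_k$. Hence

$$\Big\|\sum_{k<N}|X_{t_k}-X_{k\eta}|\Big\|_2\le n_0\sum_{k<N}\|o_k\|_2\le C.\tag{4.12}$$

*Coupling the noise.* Let $M_t=\eta^{-1/2}\int_0^t\sigma(X_{[s]},\alpha_{[s]})\,dW_s$ and $\Sigma_k=\Sigma(X_{t_k},a_k)$. Define

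$$\Theta_k(t)=C_0I+\sum_{l<k}\Sigma_l-\langle M\rangle_t .$$

By (4.11), we can fix $C_0$ so that $I\le\Theta_k(t)\le CI$ whenever $|t-k\eta|\le\eta$.

Let $p(y;z,\Theta)$ be the Gaussian density with mean $z$ and covariance $\Theta$. It satisfies $\partial_\Theta p=\frac12\nabla_z^2p$. By Itô's formula, $p(y;M_t,\Theta_{k+1}(t))$ is therefore a bounded martingale on $[k\eta,(k+1)\eta]$. It follows that $\pi_k=p(\cdot\,;M_{k\eta},\Theta_k(k\eta))$ is intertwined with the laws $\mathcal N(0,\Sigma_k)$.

Lem. 4 gives $Y_k$ with $\|Y_k-M_{k\eta}\|_2\le C$. As in Prop. 6, choose standard Gaussians $Z_k$, independent of $\mathcal G_k$, with $\sigma(X_{t_k},a_k)Z_k=Y_{k+1}-Y_k$. Then $(a_k,Z_k)$ is a policy for (4.10).

*The error.* By (4.11) and the bound on $Y_k-M_{k\eta}$, the difference $\bar x_k-X_{k\eta}$ equals

$$\eta\sum_{l<k}\big[b(\bar x_l,a_l)-b(X_{t_l},a_l)\big]+\eta\sum_{l<k}\big[\sigma(\bar x_l,a_l)-\sigma(X_{t_l},a_l)\big]Z_l$$

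up to a term of $L^2$ norm at most $C\eta$. The second sum is a $(\mathcal G_k)$-martingale. So each of the two displayed terms has $L^2$ norm at most $C\eta\|\sum_{l<k}|\bar x_l-X_{t_l}|\|_2$. With (4.12), this gives

$$\|\bar x_k-X_{k\eta}\|_2\le C\eta+C\eta\sum_{l<k}\|\bar x_l-X_{l\eta}\|_2 ,$$

and Gronwall's lemma completes the proof. ∎

### 4.4 SME for adaptively tuned algorithms

We can now prove the main result.

**Theorem 8** *Let Assumptions 3.1 and 3.2 hold.*

*(i) For every policy, an extension carries a control with $\alpha_t=a_{\lfloor t/\eta\rfloor}$ for $t<T$, such that*

$$\max_{k\le N}\mathbb E|x_k-X_{k\eta}|\le CJ\eta\log^2\tfrac1\eta,\qquad \max_{k\le N}\|x_k-X_{k\eta}\|_2\le CJ\eta^{3/4}\log^{1/4}\tfrac1\eta.\tag{4.13}$$

*(ii) For every control, an extension carries a policy that satisfies (4.13).*

*(iii) For every $1$-Lipschitz $g$,*

$$|\mathcal V(g)-\widetilde{\mathcal V}(g)|\le CJ\eta\log^2\tfrac1\eta .$$

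*(iv) For every $1$-Lipschitz $g\ge0$,*

$$|\mathcal V(g^2)-\widetilde{\mathcal V}(g^2)|\le CJ\eta\log^2\tfrac1\eta\;\widetilde{\mathcal V}(g^2)^{1/2}+CJ^2\eta^{3/2}\log^{1/2}\tfrac1\eta .$$

*The constant $C$ depends only on $K,K',R,T,d,m$.*

**Proof** By Lem. 16, we may replace the update by a bounded one. This changes every trajectory of either system by at most $C\eta$ in $L^2$. The Gaussian update (4.10) is then bounded as well. It has the same $b$, $A_j$ and $S_j$, and its laws $\nu_{x,a}'$ are the centered Gaussians with the covariances of $\nu_{x,a}$. So Prop. 6 applies to this pair in both directions.

Part (i) follows from Prop. 6(i) and then Prop. 7(i). Part (ii) follows from Prop. 7(ii) and then Prop. 6(i). Each extension preserves the joint law of what has already been constructed, so the errors add. Part (iii) follows from (i) and (ii) by taking infima.

For (iv), the $L^2$ bounds show that the square roots of all the optimal values involved differ by at most $C\delta_2$. Prop. 6(ii), used in both directions, then bounds the difference between the values for $h$ and for (4.10) by $C(\delta_1\widetilde{\mathcal V}(g^2)^{1/2}+\delta_2^2)$. Lem. 16 and Prop. 7 change the square root of the value by at most $C\eta$, so their contributions obey the same bound. ∎

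**Remark 9** The policy in (ii) simulates the controlled SME alongside the algorithm. Like an optimal control, it requires knowledge of the objective and of the noise law. Part (i) applies to every rule, including rules that know neither.

The horizon $T$ is fixed, and we do not track how $C$ depends on it or on the dimension. We do not claim that the logarithmic powers, or the mean-square exponent $3/4$, are optimal. Noise whose singular directions can be rotated freely by the action falls outside Assumption 3.2.

## 5 Applications of the controlled SMEs to the tuning of SGA

### 5.1 Learning rate, momentum and batch size

Write $\xi(x)=\nabla f_\gamma(x)-\nabla f(x)$ for the gradient noise.

**Assumption 5.1** *The sampled gradients are unbiased and satisfy:*

*(i) $\|\nabla f_\gamma(x)\|_8\le L(1+|x|)$ and $\|\nabla f_\gamma(x)-\nabla f_\gamma(y)\|_2\le L|x-y|$;*

*(ii) for each ball there is $L'$ such that $\mathbb E\exp(|e\cdot\xi(x)|/L')\le2$ whenever $x$ lies in the ball and $e^T\Sigma_f(x)e\le1$.*

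Every average of $n$ losses with Lipschitz gradients satisfies this assumption, because $|e\cdot\xi(x)|\le\sqrt n$ in (ii). No rank condition on $\Sigma_f$ is needed. Condition (ii) also holds for Gaussian noise, as in both models of Li et al. (2018, Sec. 5), and for nonsingular $\Sigma_f$ with locally uniform exponential moments.

Let the action be $a=(u,\mu,B)\in[0,1]\times[0,\bar\mu]\times\{1,\dots,\bar B\}$, and let $G_k$ be the average of $B_k$ independent sampled gradients. Tuned SGD is $x_{k+1}=x_k-\eta u_kG_k(x_k)$. In the scaling of Li et al. (2018, Sec. 4.3), tuned momentum SGD (MSGD) is

$$v_{k+1}=v_k-\eta\mu_kv_k-\eta u_kG_k(x_k),\qquad x_{k+1}=x_k+\eta v_{k+1}.$$

The stochastic Nesterov method (SNAG) evaluates $G_k$ at $x_k+\eta(1-\eta\mu_k)v_k$ instead. The controlled SME for SGD is

$$dX_t=-u_t\nabla f(X_t)\,dt+u_t\sqrt{\eta/B_t}\;\Sigma_f(X_t)^{1/2}dW_t .$$

For both momentum methods it is

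$$dV_t=-[\mu_tV_t+u_t\nabla f(X_t)]\,dt+u_t\sqrt{\eta/B_t}\;\Sigma_f(X_t)^{1/2}dW_t,\qquad dX_t=V_t\,dt.\tag{5.1}$$

**Corollary 10** *Under Assumption 5.1, Thm. 8 holds with $J=1$ for tuned SGD, MSGD and SNAG. If $f^*=\inf f$ is finite, the optimal excess losses $\mathcal L=\mathcal V(f-f^*)$ and $\widetilde{\mathcal L}=\widetilde{\mathcal V}(f-f^*)$ satisfy*

$$|\mathcal L-\widetilde{\mathcal L}|\le C\eta\log^2\tfrac1\eta\;\widetilde{\mathcal L}^{1/2}+C\eta^{3/2}\log^{1/2}\tfrac1\eta .\tag{5.2}$$

**Proof** Assumption 3.1 follows from Assumption 5.1(i). We take $h=-uG(x)$ for SGD and $h=(-\mu v-uG(x),v)$ for the momentum methods.

Put $S=\Sigma_f^{1/2}$, which is Lipschitz. Let $S^+$ be its pseudo-inverse and let $\Pi$ be the projection onto its kernel. With an independent standard Gaussian $Z$, set $\zeta=S^+\xi+\Pi Z$. Then $S\zeta=\xi$, and $\zeta$ has covariance $I$. By Assumption 5.1(ii), it has an exponential moment uniformly on each ball. The averages of at most $\bar B$ independent copies of $\zeta$ are therefore uniformly regular, and they remain so after multiplication by $-u$. This proves Assumption 3.2, with $S$ padded by zero rows for the momentum methods.

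Finally, $|\nabla f|^2\le2L(f-f^*)$, so $(f-f^*)^{1/2}$ is Lipschitz and Thm. 8(iv) applies. ∎

**Remark 11** A choice among $J$ fixed preconditioners $P_j$, singular or not, is covered by taking $S_j=P_jS$.

If $\Sigma_f$ is nonsingular, we can also allow arbitrary coordinate-wise learning rates $u\in[0,1]^d$. Replace each $u_i$ by $u_i\vee\eta$ in the definition of $h$. This is compatible with Assumption 3.1(ii), and by Gronwall's lemma it changes the solution of the SME by $O(\eta)$ in $L^2$. Partition the actions by the conditions $2^{-j_i-1}<u_i\vee\eta\le2^{-j_i}$, and take $S_j=\operatorname{diag}(2^{-j_i})$. Assumption 3.2 then holds with $K'$ independent of $\eta$ and $J\le C\log^d(1/\eta)$. So the error in Thm. 8(iii) is $O(\eta\log^{d+2}(1/\eta))$.

### 5.2 The optimal balance of descent and fluctuations

Near a minimizer, descent and fluctuations both affect the loss at order $\eta$. Estimate (5.2) is fine enough to identify their optimal balance, including its leading constant.

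**Corollary 12** *Let Assumption 5.1 hold. Suppose that $f$ attains its minimum at $x^*$ and is $C^3$ near $x^*$, with Hessian $H$. Start MSGD or SNAG at $(v_0,x_0)=(0,x^*)+\sqrt\eta\,z$. Let $U(z)$ be the infimum of $\frac12\mathbb E[(X_T^\circ)^THX_T^\circ]$ over controls of the $\eta$-independent system*

$$dV_t^\circ=-[\mu_tV_t^\circ+u_tHX_t^\circ]\,dt+u_tB_t^{-1/2}\Sigma_f(x^*)^{1/2}dW_t,\qquad dX_t^\circ=V_t^\circ dt,$$

*started at $z$. Then*

$$\inf_{\text{policies}}\mathbb E[f(x_N)-f^*]=\eta\,U(z)+O\big(\eta^{3/2}\log^2\tfrac1\eta\big).$$

**Proof** Take $x^*=0$. Uniformly over controls, Burkholder's inequality and Gronwall's lemma give $\|(V_t,X_t)\|_4\le C\sqrt\eta$ for (5.1). We also have

$$|\nabla f(x)-Hx|\le C|x|^2,\qquad |\Sigma_f(x)^{1/2}-\Sigma_f(0)^{1/2}|\le C|x|.$$

With the same control in both systems, it follows that $\|(V_t,X_t)-\sqrt\eta(V_t^\circ,X_t^\circ)\|_2\le C\eta$. Since $|f(x)-f^*-\frac12x^THx|\le C|x|^3$, we obtain $\widetilde{\mathcal L}=\eta U(z)+O(\eta^{3/2})$. Now apply (5.2). ∎

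### 5.3 Optimality of the orders

Without feedback, the corrected SME of Li et al. (2018) has order two for smooth costs. The following example shows that feedback removes this gain, and that order one in Thm. 8(iii) is optimal.

Take $T=1$ and $A=\{-1,1\}$. Let $\gamma+1$ be a standard exponential variable, so that $\gamma$ has mean $0$, variance $1$ and third moment $2$. Consider

$$x_{k+1}=x_k+\eta\gamma_k,\qquad z_{k+1}=z_k+\eta a_k,\qquad (x_0,z_0)=(\sqrt\eta,0),$$

with cost $g(x,z)=xz$. The coefficients do not depend on the state, so the second-order drift correction vanishes. Cutting $g$ off smoothly outside a large ball makes it Lipschitz and changes both values by $O(\eta^2)$. Since $x$ is a martingale,

$$\mathcal V(g)=-\eta\sum_{k<N}\mathbb E|x_k|,\qquad \widetilde{\mathcal V}(g)=-\sqrt\eta\int_0^1\mathbb E|1+W_t|\,dt .$$

The noiseless control problem has value $-\sqrt\eta$, so its error is of order $\eta^{1/2}$.

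Let $\varphi$ be the standard normal density. By Esseen (1958), the distribution function of $k^{-1/2}\sum_{l<k}\gamma_l$ differs from the normal one by $(1-s^2)\varphi(s)/(3\sqrt k)$, up to an error $o(k^{-1/2})$ in $L^1(\mathbb R)$. A centered variable $Y$ with distribution function $F$ satisfies $\mathbb E|Y+c|=c+2\int_{-\infty}^{-c}F$. With $c_k=(k\eta)^{-1/2}$, we deduce

$$\mathbb E|x_k|-\mathbb E|X_{k\eta}|=-\tfrac23\eta\,c_k\varphi(c_k)+\eta\,o(1),$$

where $o(1)\to0$ as $k\to\infty$, uniformly in $\eta$. The function $t\mapsto\mathbb E|X_t|$ is monotone and of size $O(\sqrt\eta)$, so the Riemann sum error is $O(\eta^{3/2})$. Therefore

$$\lim_{\eta\to0}\frac{\mathcal V(g)-\widetilde{\mathcal V}(g)}\eta=\frac23\int_0^1t^{-1/2}\varphi(t^{-1/2})\,dt>0 .$$

For Thm. 8(iv), start the same walk at $0$ and take the $1$-Lipschitz function $g(x)=[\eta(2+\sin(x/\sqrt\eta))]^{1/2}$. Then $\widetilde{\mathcal V}(g^2)=2\eta$. On the other hand,

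$$\mathbb Ee^{\mathrm ix_N/\sqrt\eta}=\exp\big(-\tfrac12-\tfrac{\mathrm i}3\sqrt\eta+O(\eta)\big),$$

so $|\mathcal V(g^2)-\widetilde{\mathcal V}(g^2)|\sim\frac13e^{-1/2}\eta^{3/2}$. The power $3/2$ at the noise floor is thus optimal as well.

## 6 Conclusion

The controlled SME describes what adaptive tuning of a stochastic gradient algorithm can achieve over a fixed time interval. Policies and controls can be converted into each other at first order, up to logarithms, with no regularity assumption on either. In particular, the balance between descent and fluctuations computed from the control problem is the true optimum for the algorithm, with an error of optimal polynomial order. It remains open to find the exact logarithmic factor, and the order attainable with unrestricted singular preconditioners.

## Appendix A. Auxiliary results for the proof of Thm. 5

We use the notation of that proof. Constants depend only on $K$ and $m$, and $\beta$ is at least a sufficiently large such constant.

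**Lemma 13** *For $r\le r'$,*

$$P_r(y+z)\le(1+|z|/r)^{m+3}P_r(y),\qquad P_r\le(r'/r)^mP_{r'},\qquad P_r*P_{r'}\le CP_{r'} .$$

*Moreover, $\phi_\epsilon*P_r\ge cP_r$ for $r\ge\epsilon$.*

**Proof** The first two bounds follow from the formula $P_r(y)=c\,r^{-m}(1+|y|/r)^{-m-3}$. The last one follows from the first by integrating over $|z|\le\epsilon$.

For the convolution bound, if $|y|\le r'$ then $P_r*P_{r'}(y)\le\sup P_{r'}\le CP_{r'}(y)$. Otherwise split $\int P_r(z)P_{r'}(y-z)\,dz$ at $|z|=|y|/2$. On the inner region, $P_{r'}(y-z)\le CP_{r'}(y)$. On the outer region, $P_r(z)\le Cr^3|y|^{-m-3}\le CP_{r'}(y)$. In each case the other factor integrates to at most one. ∎

**Lemma 14** *The function $\hat\lambda_k$ has no zero in $\{|\omega|\le1/\epsilon\}$, and (4.6) holds.*

**Proof** We first consider one step, omitting its index and taking all expectations conditionally. Let $\bar Q=\mathbb E\bar\zeta\bar\zeta^T$. Regularity and the choice of $\ell$ give

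$$0\le Q-\bar Q\le Kqe^{-\ell/K}I=\tfrac q2I.$$

Hence $\frac q2I\le\bar Q\le KqI$. Since $\zeta$ is centered, $\mathbb E\zeta\chi^T=\bar Q$. Also $\mathbb E\chi\chi^T\le\bar Q$. So $\lambda$ is centered with covariance $Q-E$, where $E=2\theta\bar Q-\theta^2\mathbb E\chi\chi^T$ satisfies

$$\tfrac12\theta qI\le E\le2K\theta qI.\tag{A.1}$$

We have $|\zeta-\theta\chi|\le|\zeta|+\sqrt{Kq}$. Thus each of $\nu,\nu',\lambda$ integrates $|z|^2e^{|z|/K}$ to at most $Cq$. For complex $|\omega|\le c$, their Fourier transforms are holomorphic and lie within $1/2$ of $1$. In particular, $\hat\lambda$ has no zero there. Taylor expansion gives

$$\hat\nu'-\hat\nu=O(q|\omega|^3),\qquad \log\frac{\hat\nu'}{\hat\lambda}=-\tfrac12\omega^TE\omega+O(q|\omega|^3).$$

By (A.1), there is $c_0>0$ such that, for $|\omega|\le c_0\theta$,

$$\log\big|\hat\nu'/\hat\lambda\big|\le\theta q\big(-\tfrac18|\operatorname{Re}\omega|^2+2K|\operatorname{Im}\omega|^2\big).$$

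Now write (4.5) as $\hat F_{lk}(\omega)=\hat\phi(\epsilon\omega)\Psi(\omega)$, and put $s=s_{lk}$ and $r=r_{lk}$. Multiplying the one-step bounds gives

$$|\Psi(\omega)|\le Cq_l|\omega|^3\exp\Big(\theta s\big(-\tfrac18|\operatorname{Re}\omega|^2+2K|\operatorname{Im}\omega|^2\big)\Big),\qquad |\omega|\le c_0\theta .$$

Including the index $l$ in $s$ affects only the constant.

Take $\beta\ge(1+\sqrt m)/c_0$. Then this region contains the polydisc of radius $1/r$ around every real $\omega$ with $|\omega|\le1/\epsilon$. Using $\theta s=r^2-\epsilon^2$ and $\epsilon|\omega|\le1$, Cauchy's estimates give, for each multi-index $\mathbf n$ with $|\mathbf n|\le m+3$,

$$|\partial^{\mathbf n}\Psi(\omega)|\le Cq_l\,r^{|\mathbf n|-3}(1+r|\omega|)^3e^{-r^2|\omega|^2/16}.$$

The corresponding derivative of $\hat\phi(\epsilon\,\cdot)$ is bounded by $C\epsilon^{|\mathbf n|}\le Cr^{|\mathbf n|}$. Consequently

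$$\int|\partial^{\mathbf n}\hat F_{lk}|\,d\omega\le Cq_l\,r^{|\mathbf n|-3-m}.$$

Fourier inversion with $|\mathbf n|=0$ and $|\mathbf n|=m+3$ yields $|F_{lk}(y)|\le Cq_l\,r^{-3-m}(1+|y|/r)^{-m-3}$, which is (4.6). ∎

**Lemma 15** *The stopping time satisfies $\mathbb P(\tau\le N)\le CN^{-8}$.*

**Proof** Let $e$ be a signed coordinate vector, and take $\beta\ge2\ell$. Then $|e\cdot\chi_k|\le\epsilon_i$ and $\mathbb E[(e\cdot\chi_k)^2\mid\mathcal F_k]\le Kq_k$. Since $\exp(t)\le1+t+t^2$ for $|t|\le1$, the process

$$\exp\big(e\cdot(D_k-D_l)/\epsilon_i-Ks_{lk}/\epsilon_i^2\big),\qquad k\ge l,$$

is a supermartingale started at $1$. By Markov's inequality and a union bound, outside an event of probability $2m(i_*+1)N^2N^{-11}\le CN^{-8}$, we have

$$e\cdot(D_k-D_l)\le Ks_{lk}/\epsilon_i+11\epsilon_i\log N\qquad\text{for all }e,i,l,k .$$

Choose $i$ with $r_{lk}\le\epsilon_i\le2r_{lk}$ and multiply by $\theta=1/\log N$. This gives $\theta\,e\cdot(D_k-D_l)\le(K+22)r_{lk}$ for every $e$, so $\tau>N$. ∎

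## Appendix B. Auxiliary results for the proof of Thm. 8

**Lemma 16** *Let $\Pi_R$ be the projection onto the ball $\{|x|\le R\}$. Then $h_R(x,a,\gamma)=h(\Pi_Rx,a,\gamma)$ is a bounded update. Under any policy, replacing $h^\eta$ by $h_R$ changes each iterate by at most $C\eta$ in $L^2$. Under any control, the solutions of the corresponding SMEs satisfy the same bound.*

**Proof** The projection is $1$-Lipschitz, so the first statement holds with $S_j\circ\Pi_R$ and $\nu_{\Pi_Rx,a}$.

Let $x^\eta$, $x$ and $x^R$ be the iterates of $h^\eta$, $h$ and $h_R$, with the same actions and samples. Assumption 3.1(i) and Gronwall's lemma give $\|x_k\|_8+\|x_k^R\|_8\le C$. By Assumption 3.1(ii),

$$\|x_{k+1}^\eta-x_{k+1}\|_2\le(1+C\eta)\|x_k^\eta-x_k\|_2+C\eta^2 ,$$

and so $\|x_k^\eta-x_k\|_2\le C\eta$.

By Burkholder's inequality, the maximal norm of the martingale $\eta\sum_{l<k}[h(x_l,a_l,\gamma_l)-b(x_l,a_l)]$ has $L^8$ norm at most $C\sqrt\eta$. It therefore exceeds $1$ with probability at most $C\eta^4$. On the complementary event, Gronwall's lemma gives

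$$\max_k|x_k|\le(|x_0|+KT+1)e^{KT}\le R,$$

and hence $x=x^R$. Hölder's inequality now yields $\|x_k-x_k^R\|_2\le C(\eta^4)^{1/4}=C\eta$.

The martingale part of (3.2) satisfies the same $L^8$ bound, so the same argument applies to the SME. ∎
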